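# A Square-Root Threshold for Exact Sparse-View Reconstruction of Images with Algebraic Edges by Nonconvex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which concave potentials $\varphi$ make box-constrained gradient regularization exact in sparse-view CT. The setting is the planar continuum model with finitely many complete parallel-beam views. The images are piecewise constant with algebraic edges. They may have corners, junctions and crossings, subject to a nondegeneracy condition that excludes cusps. If $\liminf_{t\downarrow0}\varphi(t)/\sqrt t>0$, each such image is the unique global minimizer of the regularizer among all admissible images with the same data, for every sufficiently dense set of views, and the reconstruction is Hölder stable. Otherwise there is one such image that is not even a local minimizer for any number of equally spaced views. For $\varphi(t)=t^p$, the model is therefore exact on this class if and only if $p\le 1/2$.

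**Keywords** Nonconvex and nonsmooth regularization, Non-Lipschitz potential, Sparse-view CT, Exact recovery, Image reconstruction

**2000 MR Subject Classification** 44A12, 49Q20, 94A08, 90C26

## 1 Introduction

Finitely many X-ray projections do not determine an image (see [22]), so sparse-view CT depends on regularization. A widely used model is

$$\min_{l_1\le \mathbf u\le l_2}\ \sum_i\varphi(\|d_i\mathbf u\|)+\frac\alpha2\|H\mathbf u-\mathbf f\|^2,\tag{1.1}$$

where $d_i$ is the discrete gradient, $H$ samples the Radon transform, and the concave potential $\varphi$ favours sharp edges (see [6, 19]). Chen, Liu and Wang [7] developed a smoothing descent algorithm for a broad class of potentials and tested it with 36 equally spaced views. Their theory concerns stationary points. It leaves open whether the model selects the true image, and how this depends on $\varphi$.

There is much numerical evidence for exact recovery. Total variation reconstructs the Shepp–Logan phantom [20] from few views (see [3, 21]), and nonconvex penalties need fewer (see [5, 23]). The available theory addresses other settings. Pixel images are treated in [9, 15] under conditions on the measurement matrix. Wavelet-sparse functions are recovered from random views in [1], with a number of views proportional to the sparsity up to logarithms. In the continuum, [11] proves exact recovery for anisotropic total variation with axis-parallel edges, and [8] proves stability of smooth shapes under a source condition. Moment methods identify polygons and algebraic domains (see [13, 18]), but they do not minimize a regularizer.

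In this paper, we study the rotation-invariant continuum form of (1.1). The true image is a *phantom*: a piecewise constant image with algebraic edges and nondegenerate vertices (Definition 2.2). We show that exactness is governed by the condition

$$\liminf_{t\downarrow0}\frac{\varphi(t)}{\sqrt t}>0.\tag{1.2}$$

Our contributions are the following.

- Under (1.2), every phantom is the unique global minimizer of the regularizer subject to its data, for every sufficiently dense finite set of views. The angles need not be random or generic, and the competitors are arbitrary $BV$ images in the box. We also obtain a Hölder error bound for noisy data (Theorem 3.1 and Corollary 3.1).

- If (1.2) fails, one explicit phantom is not a local minimizer for any number of equally spaced views. A phantom containing a noncircular ellipse of constant contrast, such as the Shepp–Logan phantom, fails for some arbitrarily dense sets of views when the box is inactive (Theorem 4.1).

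- Condition (1.2) thus characterizes the potentials that are exact on all phantoms (Theorem 4.2). Being non-Lipschitz is not enough, since $t^{1/2}$ is exact and $t^{0.8}$ is not.

The square root appears for the following reason. Moving a curved edge by $\varepsilon$ can lower the regularizer by order $\varepsilon$ while changing the data only by order $\varepsilon^2$. Hiding that change with a faint image costs about $\varphi(\varepsilon^2)$.

Several ingredients are borrowed. Testing against a polynomial that changes sign across the edge comes from the Markov moment problem (see [13]). Calibration and blow-up of an excess are standard tools for minimal interfaces (see [14, 17]). The special role of affinely regular directions goes back to [10], and the use of two incommensurable differences is a familiar deconvolution device (see [4]).

The results concern minimizers of the continuum model. We make no claim about a fixed pixel grid or about the output of an algorithm. The required density of views depends on the phantom and is obtained by compactness.

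Section 2 states the problem and introduces the excess. Section 3 proves exact recovery and stability. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 The Problem and the Excess

### 2.1 Preliminaries

We write $\|\cdot\|_q$ for the $L^q$ norm, $|E|$ for Lebesgue measure, and $\theta^\perp$ for the rotation of $\theta$ by $\pi/2$. For $u\in BV(\mathbb R^2)$, $J_u$ is the jump set, $\nu_u$ its normal, $u^\pm$ the traces, and $\widetilde Du$ the diffuse part of $Du$. We use the standard compactness, slicing, trace and Sobolev theorems for $BV$ functions (see [2]).

**Definition 2.1** *For a unit vector $\theta$, the view of $u$ in direction $\theta$ is $R_\theta u(t)=\int u(t\theta+s\theta^\perp)\,ds$. For a finite set $\Theta$ of unit vectors, put $\|u\|_\Theta=\max_{\theta\in\Theta}\|R_\theta u\|_2$. The set $\Theta$ is $\delta$-dense if every unit vector is within $\delta$ of $\Theta\cup(-\Theta)$. The equally spaced views are*

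$$\Theta^{\rm eq}_m=\{(\cos\tfrac{j\pi}m,\sin\tfrac{j\pi}m):0\le j<m\}.$$

A *ridge sum* is a function $g(x)=\sum_jG_j(x\cdot\theta_j)$. If $\theta_j\in\pm\Theta$ and $w$ is supported in $B(0,R)$, then

$$\Big|\int gw\Big|\le\|w\|_\Theta\sum_j\|G_j\|_{L^2(-R,R)}.\tag{2.1}$$

**Remark 2.1** (see [16]) Given $d+1$ pairwise nonparallel directions, every polynomial of degree at most $d$ is a ridge sum of univariate polynomials in these directions. The coefficients solve Vandermonde systems, so they can be chosen continuously in the directions.

### 2.2 The problem and basic assumptions

Fix an open disc $\mathcal D$ and numbers $l_1<0<l_2$. Let

$$\Omega=\{u\in BV(\mathbb R^2):\ l_1\le u\le l_2,\ u=0\text{ outside }\mathcal D\}.$$

The regularizer is

$$r(u)=\int_{J_u}\varphi(|u^+-u^-|)\,d\mathcal H^1+\varphi'(0^+)\,|\widetilde Du|(\mathbb R^2),\tag{2.2}$$

with $\infty\cdot0=0$. These are the limiting costs that the first term of (1.1), multiplied by the mesh size, assigns to an axis-parallel edge and to a smooth ramp. For $\varphi(t)=t$, $r$ is the total variation. Given a true image $u_0$, we consider

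$$(\mathcal P_\Theta)\qquad\min\{r(u):\ u\in\Omega,\ R_\theta u=R_\theta u_0\text{ for all }\theta\in\Theta\}.$$

**Assumption 2.1** The potential $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and $\varphi(0)=0<\varphi(t)$ for $t>0$.

Such a $\varphi$ is subadditive and locally Lipschitz on $(0,\infty)$. Table 1 lists the potentials of [7], together with total variation.

**Table 1** Potentials with parameters $c>0$ and $0<p<1$.

| $\varphi(t)$ | Condition (1.2) |
|---|---|
| $t$ | fails |
| $ct/(1+ct)$ | fails |
| $\ln(1+ct)$ | fails |
| $t^p$ | holds if and only if $p\le1/2$ |
| $\ln(1+ct^p)$ | holds if and only if $p\le1/2$ |

**Definition 2.2** *A nonzero $u_0\in\Omega$ is a phantom if there are finitely many edges $\Gamma_i=\gamma_i([0,L_i])\subset\mathcal D$, with union $\Gamma$, such that the following hold.*

(a) *Each $\gamma_i$ is injective, real analytic and of unit speed on a neighbourhood of $[0,L_i]$, and $\Gamma_i$ lies in the zero set of a nonzero polynomial. Edges meet only at common endpoints. The endpoints form the set $V$ of vertices.*

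(b) *The function $u_0$ is constant on each component of $\mathbb R^2\setminus\Gamma$ and has a nonzero jump across each edge.*

(c) *At each vertex, the outgoing unit tangents are distinct.*

(d) *Call two edges at a vertex a through pair if their outgoing tangents are opposite and $u_0$ has the same jump across both in the direction of a common normal. Each vertex is either rigid, meaning that it has no through pair, or free, meaning that its edges form exactly one or exactly two through pairs.*

**Remark 2.2** (1) Given (a)–(c), condition (d) is automatic at vertices with two or three edges and at transversal crossings of two curves.

(2) A linear combination of indicators of ellipses that belongs to $\Omega$ is a phantom if no two ellipses are tangent and no three pass through one point. The Shepp–Logan phantom is of this kind. Polygonal and spline edges are also allowed.

(3) Subdividing an edge creates a free vertex.

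Fix a phantom $u_0$. Let $\nu_i=(\gamma_i')^\perp$, define $\kappa_i$ by $\gamma_i''=\kappa_i\nu_i$, and let $a_i^0$ be the jump of $u_0$ in direction $\nu_i$. On the $i$-th edge put $\rho(s)=\operatorname{dist}(s,\{0,L_i\})$. Let $P_0,P_1,\dots$ be the components of $\mathbb R^2\setminus\Gamma$, with $P_0$ unbounded.

Fix a squarefree polynomial $Q$ vanishing on $\Gamma$. The set $\{Q=0,\nabla Q=0\}$ is finite, so after subdivision we may assume that $\nabla Q\ne0$ on $\Gamma\setminus V$. Put

$$W(x)=\prod_{v\in V}|x-v|^2.$$

### 2.3 The excess

From here to the end of Section 3 we assume (1.2). Then $\varphi(t)\gtrsim\sqrt t$ on $[0,l_2-l_1]$ and $\varphi'(0^+)=\infty$. The constants $c,C$ and those in $\lesssim$ depend only on $u_0,\varphi,\Omega$ and on fixed test functions.

Let $u\in\Omega$ with $r(u)<\infty$. Then $\widetilde Du=0$. We call $\mu=\varphi(|u^+-u^-|)\mathcal H^1|_{J_u}$ the *energy measure* of $u$. If $|g(s)-g(t)|\le C\varphi(|s-t|)$, then

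$$D(g\circ u)=(g(u^+)-g(u^-))\,\nu_u\,\mathcal H^1|_{J_u}.\tag{2.3}$$

This follows by mollifying $g$, applying the $BV$ chain rule, and using dominated convergence.

**Lenses and levels.** Near $\Gamma_i$ we use the coordinates $\Psi_i(s,y)=\gamma_i(s)+y\nu_i(s)$, with Jacobian $J=1-\kappa_i(s)y$. We work where $1/2\le J\le2$, and identify functions with their expressions in these coordinates. The $i$-th *lens* is

$$U_i=\{0<s<L_i,\ |y|<b\rho(s)\}.$$

By (c), we can fix $b>0$ so small that the closed lenses lie in $\mathcal D$, meet only at vertices, and are separated there by positive angles. Each *core* $C_k=P_k\setminus\bigcup_i\overline{U_i}$ is connected. It is a finite union of Lipschitz domains, after intersection with a large disc when $k=0$.

Fix discs $B_k\Subset C_k$, with $B_0$ outside $\mathcal D$. Let $c_k$ be a median of $u$ on $B_k$, and put

$$\bar u=\sum_kc_k1_{P_k}=u_0+\sum_k\beta_k1_{P_k}.$$

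Note that $\beta_0=0$. Let $c_i^\pm$ be the values of $\bar u$ on the sides $\pm y>0$ of $\Gamma_i$, and put $a_i=c_i^+-c_i^-$ and $\sigma_i=\varphi(|a_i|)$.

**Displacements.** A *displacement* is a family $h=(h_v)_{v\in V}$ of small vectors such that $h_v=0$ at rigid vertices, and $h_v$ lies in the span of the edge normals at free vertices. Let $(s_i^-,y_i^-)$ and $(s_i^+,y_i^+)$ be the coordinates of the displaced endpoints of $\Gamma_i$. On $\overline{U_i}$ define

$$\Phi_h(s,y)=(s,y)+\Big(1-\frac s{L_i}\Big)(s_i^-,y_i^-)+\frac s{L_i}(s_i^+-L_i,y_i^+).$$

These maps agree at the vertices. Because of the angular separation, $\Phi_h-\mathrm{id}$ is $O(|h|)$-Lipschitz on the union of the lenses. Extend it to an $O(|h|)$-Lipschitz map of the plane that vanishes on the $B_k$ and outside $\mathcal D$. Then $\Phi_h$ is a homeomorphism with uniform bi-Lipschitz bounds, and

$$\Phi_h(U_i)=\{s\in I_i,\ |y-\lambda_i(s)|<b_i(s)\}.$$

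Here $I_i=(s_i^-,s_i^+)$, $\lambda_i$ is affine with coefficients $O(|h|)$, and $b_i$ is comparable to $\operatorname{dist}(\cdot,\partial I_i)$. Put $\bar u^h=\bar u\circ\Phi_h^{-1}$ and $u_0^h=u_0\circ\Phi_h^{-1}$.

**Excess and heights.** On the flat strip $I_i\times\mathbb R$, let $u_i$ equal $u$ in the displaced lens, $c_i^+$ above it, and $c_i^-$ below it. Let $\mu_i$ be the energy measure of $u_i$ in the flat metric. Define

$$\epsilon_i(I)=\mu_i(I\times\mathbb R)-\sigma_i|I|,\qquad \mathcal E_0=\sum_k\mu(\Phi_h(C_k)),\qquad\mathcal E(h)=\mathcal E_0+\sum_i\epsilon_i(I_i).$$

We call $\mathcal E(h)$ the *excess*. Let $\psi_i$ be the truncation of $(u_i-c_i^-)/a_i$ to $[0,1]$. For $s\in I_i$ put

$$f_i(s)=\lambda_i(s)+\int(1_{\{y>\lambda_i\}}-\psi_i)\,dy,\qquad S_i=1_{\{y>\lambda_i\}}-1_{\{y>f_i\}}.$$

Thus $f_i$ is the mean height of the edge of $u$. Finally, put

$$A(h)=\sum_i\sigma_i\Big(|I_i|-\int_{I_i}\kappa_if_i\Big),\qquad T(h)=\sum_i\iint_{b_i/2<|y-\lambda_i|<b_i}\frac{|u-\bar u^h|}{b_i}\,ds\,dy.$$

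**Proposition 2.1** *If $|h|$ and $|\beta|$ are small enough, then each $\epsilon_i$ is a nonnegative measure and the following hold.*

(i) *$|f_i-\lambda_i|\le b_i$, and $|Df_i|(I)\lesssim\sqrt{|I|\epsilon_i(I)}+\epsilon_i(I)$ for every interval $I\subset I_i$.*

(ii) *$r(u)\ge A(h)+c\,\mathcal E(h)-CT(h)$.*

(iii) *If $\mathcal E(h)\le e$ and $e>0$ is small enough, then $|Du|(B(x,R))\lesssim R+e$ for all discs, and*

$$u=\bar u^h-\sum_ia_iS_i+z,\qquad\|z\|_\infty\lesssim1,\quad\|z\|_1\lesssim e^2.\tag{2.4}$$

**Proof** The function $\operatorname{sgn}(u-c_k)\varphi(|u-c_k|)$ has median zero on $B_k$, and its variation is at most $2\mu$ by (2.3). The Sobolev–Poincaré and trace inequalities, transported by $\Phi_h$, give

$$\int_{\Phi_h(C_k)}|u-c_k|\lesssim\int_{\Phi_h(C_k)}\varphi(|u-c_k|)^2\lesssim\mathcal E_0^2,\qquad\int_{\partial\Phi_h(C_k)}\varphi(|u-c_k|)\,d\mathcal H^1\lesssim\mathcal E_0.\tag{2.5}$$

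To prove (i), note that $\sigma_i\min\{1,t/|a_i|\}\le\varphi(t)$, so $\sigma_i|D\psi_i|\le\mu_i$. Also $\partial_y\psi_i(I\times\mathbb R)=|I|$. Hence $\epsilon_i\ge0$ and

$$|\partial_s\psi_i|(I\times\mathbb R)^2+|I|^2\le\big(|I|+\epsilon_i(I)/\sigma_i\big)^2.\tag{2.6}$$

Since $|Df_i|(I)\le|\partial_s\psi_i|(I\times\mathbb R)$, the variation bound follows. The bound on $f_i-\lambda_i$ follows from $0\le\psi_i\le1$.

To prove (ii), let $(n_s,n_y)$ be the flat normal to $J_{u_i}$. The Euclidean length element on $J_{u_i}$ is $(J^2n_y^2+n_s^2)^{1/2}$ times the flat one, and

$$(J^2n_y^2+n_s^2)^{1/2}\ge J|n_y|+\tfrac14n_s^2\ge(J-\tfrac14)|n_y|+\tfrac14.$$

Moreover, $|n_y|\mu_i\ge\sigma_i\partial_y\psi_i$ and $\int J\,d(\partial_y\psi_i)=|I_i|-\int\kappa_if_i$. So the Euclidean energies of the $u_i$ add up to at least $A(h)+\frac14\sum_i\epsilon_i(I_i)$. By subadditivity on the lens boundaries and (2.5), they add up to at most $r(u)+C\mathcal E_0$. Thus

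$$r(u)\ge A(h)+\tfrac14\sum_i\epsilon_i(I_i)-C\mathcal E_0.\tag{2.7}$$

Next take $\chi=\chi_0((y-\lambda_i)/b_i)$, where $\chi_0\in C_c^\infty(-1,1)$, $0\le\chi_0\le1$, and $\chi_0=1$ on $[-\frac12,\frac12]$. Then

$$\mu(\Phi_h(U_i))\ge\sigma_i\int\chi J\,d(\partial_y\psi_i)=\sigma_i\int J\,d(\partial_y\psi_i)+\sigma_i\iint\partial_y\big((1-\chi)J\big)(\psi_i-1_{\{y>\lambda_i\}}).$$

The last term is $O(T(h))$. Summing over $i$ and adding the cores gives $r(u)\ge A(h)+\mathcal E_0-CT(h)$. A convex combination of this inequality and (2.7), with a small weight on (2.7), proves (ii).

To prove (iii), note that $|Du|\lesssim\mu$. The bound on discs then follows from (2.5) and $\mu_i(I\times\mathbb R)\le\sigma_i|I|+e$. On the cores, (2.4) is contained in (2.5). On a lens, drop the index $i$ and put

$$d^\pm=\varphi(|u_i-c^\pm|),\qquad\zeta=\tfrac12(d^-+d^+-\sigma),\qquad\tilde\zeta=\tfrac12(d^--d^+).$$

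By (2.3), $|D\zeta|+|D\tilde\zeta|\le\mu_i$. Since $\partial_y\tilde\zeta(I_i\times\mathbb R)=\sigma|I_i|$, the total variation of $\zeta$ is at most $e$. As $\zeta$ vanishes outside the lens, Sobolev's inequality gives $\iint\zeta^2\lesssim e^2$.

Let $t=\operatorname{dist}(u_i,\{c^-,c^+\})$. If $u_i$ is not between $c^-$ and $c^+$, then $2\zeta\ge\varphi(t)$. Otherwise

$$2\zeta=\varphi(t)+\varphi(|a|-t)-\sigma.$$

This expression is nondecreasing on $[0,|a|/2]$, and it is at least $\varphi(t)-\sigma t/|a|\gtrsim\sqrt t$ for small $t$. In both cases $\zeta^2\gtrsim t$. Therefore

$$\iint|u_i-c^--a\psi|\lesssim e^2,\qquad\int\Lambda\lesssim e^2,\quad\text{where }\Lambda(s)=\int\min\{\psi,1-\psi\}\,dy.$$

It remains to show that $\int g\lesssim e^2$, where $g(s)=\int|\psi-1_{\{y>f\}}|\,dy$. Call $s$ good if $\psi(s,\cdot)$ has variation less than $3/2$. Every slice has variation at least 1, and $|\partial_y\psi|(I_i\times\mathbb R)\le|I_i|+e/\sigma$. So the remaining $s$ form a set of measure $O(e)$.

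On a good slice, $\psi$ never drops by $1/4$. If $y_0$ is the first height at which it exceeds $1/2$, then $|\psi-1_{\{y>y_0\}}|\le3\min\{\psi,1-\psi\}$. Hence $|y_0-f(s)|\le3\Lambda(s)$ and $g(s)\le6\Lambda(s)$.

Within distance $O(e)$ of any $s$, the good points have measure at least $e$, so one of them, $s'$, has $g(s')\lesssim e$. By (2.6), for almost every $s$,

$$g(s)\le g(s')+2\|\psi(s,\cdot)-\psi(s',\cdot)\|_1\lesssim e.$$

Thus the good set and its complement each contribute $O(e^2)$ to $\int g$. ∎

## 3 Exact Recovery and Stability Analysis

In this section we prove the following result.

**Theorem 3.1** *Let $\varphi$ satisfy Assumption 2.1 and (1.2), and let $u_0$ be a phantom. There are $\delta,C>0$ such that, for every finite $\delta$-dense set $\Theta$ and every $u\in\Omega$,*

$$C^{-1}\|u-u_0\|_1^2\le r(u)-r(u_0)+C\|u-u_0\|_\Theta^{1/2}.\tag{3.1}$$

*In particular, $u_0$ is the unique global minimizer of $(\mathcal P_\Theta)$.*

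We first construct a polynomial that detects edge displacements to second order.

**Lemma 3.1** *There are a polynomial $q$ and an integer $N\ge1$ such that $a_i^0\,\partial_y(Qq)(s,0)\gtrsim\rho(s)^N$ for all $i$ and all $0<s<L_i$.*

**Proof** The function $a_i^0\partial_yQ$ has constant sign on each open edge. By analyticity, it suffices to find $q$ with these signs, strictly.

Place the origin at a vertex $v$, and suppose that its edges have $m$ distinct tangent lines. For each such line $\ell$, let $n_\ell$ be a nonzero linear form vanishing on it. Let $p_\ell$ be a constant or a linear form with the required signs on the one or two outgoing tangents in $\ell$. Put

$$q_v=\sum_\ell p_\ell\prod_{\ell'\ne\ell}n_{\ell'}^2.$$

Along an edge tangent to $\ell$ we have $n_\ell=O(\rho^2)$. So the term with index $\ell$ has the required sign and vanishes to order at most $2m-1$, while the other terms are $O(\rho^{2m})$.

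Let $M$ be at least every such $m$. Choose a polynomial $\tilde q$ with the same Taylor polynomial of degree $2M$ as $q_v$ at each $v$. There is a continuous function $\chi$ on $\Gamma$, vanishing near $V$, such that $\tilde q+W^M\chi$ has the required signs and modulus at least $cW^M$. Take $q=\tilde q+W^Mp$, where the polynomial $p$ is uniformly within $c/2$ of $\chi$. ∎

Suppose that Theorem 3.1 is false. Then there are $(1/n)$-dense sets $\Theta_n$ and images $u^{(n)}\in\Omega$ such that, suppressing the index $n$,

$$r(u)-r(u_0)+n\|u-u_0\|_\Theta^{1/2}<\tfrac1n\|u-u_0\|_1^2.\tag{3.2}$$

Lemmas 3.2–3.4 concern this sequence, and $o(\cdot)$ refers to $n\to\infty$.

By (3.2), $u\ne u_0$, $\limsup r(u)\le r(u_0)$, and $\|u-u_0\|_\Theta\to0$. The sequence is bounded in $BV$, and all moments of $u-u_0$ tend to zero by (2.1) and Remark 2.1. Hence $u\to u_0$ in $L^1$, and $\beta\to0$. Define

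$$e_n(h)=\mathcal E(h)+|h|^2+\|u-u_0\|_\Theta^{1/2}+\|u-u_0\|_1^2.$$

**Lemma 3.2** *Let $h=h_n\to0$ be displacements, and put $e=e_n(h)$ and $H=e^{1/2+1/(6N+4)}$. Then $e\to0$ and*

$$\sum_i\int_{I_i}\rho^{3N}f_i^2+|\beta|\lesssim e^2,\qquad\sum_i\|f_i\|_\infty+|h|+\|u-u_0\|_1\lesssim H.\tag{3.3}$$

**Proof** The functions $u-\bar u^h$ are bounded and tend to zero in $L^1$. Hence $\|f_i\|_1\to0$ and $A(h)\to r(u_0)$. Also $T(h)\to0$, because $1/b_i$ is bounded in $L^{3/2}$ on the lens. Proposition 2.1(ii) gives $e\to0$, and part (i) then gives $\|f_i\|_\infty\lesssim\sqrt e$.

Outside discs of radius $O(|h|)$ about the vertices,

$$\bar u^h-\bar u=-\sum_ia_i(1_{\{y>0\}}-1_{\{y>\lambda_i\}})1_{\{s\in I_i\}}.$$

So (2.4) gives, for every locally integrable $g$,

$$\sum_k\beta_k\int_{P_k}g-\sum_ia_i\int_{I_i}\int_0^{f_i}gJ\,dy\,ds=\int g(u-u_0)-\int g(z+z'),\tag{3.4}$$

where $k\ge1$, and $z'$ is bounded and supported in those discs. If $g$ is a fixed polynomial divisible by $W$, the right side is $O(e^2)$. This follows from (2.1), Remark 2.1 and $|h|^4\le e^2$.

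The functionals $p\mapsto\int_{P_k}W^NQ^2p$, $k\ge1$, on polynomials are linearly independent by the Weierstrass theorem. So there are polynomials $g_k=W^NQ^2p_k$ with $\int_{P_l}g_k=\delta_{kl}$. Subtracting a combination of them from $W^NQq$ gives a polynomial

$$g_*=W^N(Qq-Q^2p)$$

whose integral over every bounded $P_k$ is zero.

Let $\rho_0=(M\sqrt e)^{1/N}$ with $M$ a large constant, and put $I_i'=[\rho_0,L_i-\rho_0]$. For $s\in I_i\setminus I_i'$ and $|y|\le|f_i(s)|$, we have $W^N\lesssim e$ and $|Q|\lesssim\sqrt e$. These $s$ contribute $O(e^2)$ to (3.4) for $g=g_*$ or $g=g_k$, and also to $\int\rho^{3N}f_i^2$.

For $s\in I_i'$, we have $|f_i|\lesssim\rho^N/M$, and Lemma 3.1 yields

$$a_i\int_0^{f_i}g_*J\,dy\gtrsim\rho^{3N}f_i^2,\qquad\Big|\int_0^{f_i}g_kJ\,dy\Big|\lesssim\rho^{2N}|f_i|^3\lesssim\rho^{3N}f_i^2.$$

Using (3.4) first with $g_*$ and then with $g_k$ proves the first estimate in (3.3).

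Let $F=\|f_i\|_\infty$. By Proposition 2.1(i), either $F\lesssim e$, or $|f_i|\ge F/2$ on an interval of length $cF^2/e$. In the second case, $F^2(F^2/e)^{3N+1}\lesssim e^2$. In both cases $F\lesssim H$.

The endpoint values of $f_i$ are $y_i^\pm=h_v\cdot\nu_i+O(|h|^2)$, and $h_v$ lies in the span of the normals at $v$. Hence $|h|\lesssim H$. The bound on $\|u-u_0\|_1$ now follows from (2.4). ∎

The next lemma shows that the first variation of the regularizer is negligible. Call a direction $\theta$ *regular* if every line $v+\mathbb R\theta^\perp$, $v\in V$, contains no other vertex and is transversal to each closed edge that it meets. By analyticity, all but finitely many directions are regular.

**Lemma 3.3** *For any displacements $h=h_n\to0$, we have $e_n(h)\lesssim T(h)$ for large $n$.*

**Proof** Let $e$ and $H$ be as in Lemma 3.2. It suffices to prove that

$$A(h)=r(u_0)+o(e).\tag{3.5}$$

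Indeed, Proposition 2.1(ii) and (3.2) then give $\mathcal E(h)+\|u-u_0\|_\Theta^{1/2}\lesssim T(h)+o(e)$, and the other two terms of $e$ are $O(H^2)=o(e)$.

Moving an endpoint with outgoing tangent $\omega$ changes $|I_i|$ by $-\omega\cdot h_v+O(|h|^2)$. Only free vertices move, and the linear terms cancel within each through pair. With $|\beta|\lesssim e^2$, this gives $\sum_i\sigma_i|I_i|=r(u_0)+o(e)$. Define $K=\kappa_i\varphi(|a_i^0|)/a_i^0$ on the $i$-th edge. It remains to prove that

$$\sum_ia_i\int_{I_i}Kf_i=o(e).\tag{3.6}$$

*Step 1: Matching $K$ at the vertices.* Fix a regular $\theta_0$ that is parallel to no outgoing tangent. At a vertex $v$, use the coordinates $x_1=(x-v)\cdot\theta_0$ and $x_2=(x-v)\cdot\theta_0^\perp$. The edges leaving into $\{x_1>0\}$ have distinct nonzero slopes $\xi_i$. For each $d\ge0$, the functions

$$1,\ \tau,\ \dots,\ \tau^d,\qquad(1+\tau\xi_i)^d\log(1+\tau\xi_i)$$

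are linearly independent near $\tau=0$. Indeed, the $(d+1)$-th derivatives of the latter functions are $d!\,\xi_i^{d+1}/(1+\tau\xi_i)$. Choose finitely many small $\tau_j$ such that, for every $d<2N$, their vectors of values at these points are independent.

Let $G_d(t)=\chi(t)t^d\log t$ for $t>0$ and $G_d(t)=0$ otherwise, where $\chi$ is a smooth cutoff equal to 1 near 0. Suppose that $\sum_j\alpha_j\tau_j^l=0$ for $0\le l\le d$. Along the edges in question, near $v$, we then have

$$\sum_j\alpha_jG_d(x_1+\tau_jx_2)=x_1^d\sum_j\alpha_j(1+\tau_j\xi)^d\log(1+\tau_j\xi),\qquad\xi=x_2/x_1.$$

This is smooth in arclength up to $v$ and is $O(\rho^d)$. Its coefficients of $\rho^d$ on the different edges can be prescribed independently. It vanishes near $v$ on the edges leaving into $\{x_1<0\}$, which are treated in the same way with $(-x_1,-x_2)$. If the support of $\chi$ is small, it also vanishes near the other vertices.

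By induction on $d$ and summation over $v$, we obtain a ridge sum $g_\infty$ with regular directions such that $|K-g_\infty|\lesssim\rho^{2N}$ on $\Gamma$ near $V$.

The linear systems above have full rank. So we may replace the directions by directions in $\pm\Theta_n$ that converge to them. This gives ridge sums $g^{(n)}$ with convergent coefficients and the same bound, uniformly in $n$. Away from $V$, their restrictions to $\Gamma$ have at worst logarithmic singularities, at transversal crossings. Thus $(K-g^{(n)})/W^N$ is bounded in $L^4(\Gamma)$ and converges almost everywhere. It therefore converges in $L^2(\Gamma)$.

*Step 2: Testing.* Given $\eta>0$, choose a polynomial $p$ within $\eta$ of $(K-g_\infty)/W^N$ in $L^2(\Gamma)$, and put $g=g^{(n)}+W^Np$. By (3.3), for large $n$,

$$\sum_i\int_{I_i\cap(0,L_i)}|K(s)-g(s,0)|\,|f_i|\,ds\le C\eta e,\tag{3.7}$$

with $C$ independent of $\eta$.

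Insert $g$ into (3.4). The terms containing $\beta$ and $u-u_0$ are $O(e^2)$. The function $z+z'$ is bounded with $L^1$ norm $O(H^2)$, and $g$ is bounded in every $L^q(\mathcal D)$ with $q<\infty$. By Hölder's inequality, $\int g(z+z')=o(e)$. Hence

$$\sum_ia_i\int_{I_i}\int_0^{f_i}gJ\,dy\,ds=o(e).$$

The singular lines of $g$ are transversal to the closed edges, and $|G_d'(t)|\lesssim1/|t|$. Treating separately the $s$ within $CH$ of a singular point, we get

$$\|(gJ)(\cdot,y)-g(\cdot,0)\|_{L^1(I_i)}\lesssim H\log(1/H)\qquad\text{for }|y|\lesssim H.$$

So replacing the inner integral by $g(s,0)f_i(s)$ costs $O(H^2\log(1/H))=o(e)$. The same bound covers $I_i\setminus(0,L_i)$, which has length $O(H)$. By (3.7), the left side of (3.6) has modulus at most $C\eta e+o(e)$. Since $\eta$ is arbitrary, (3.6) follows. ∎

It remains to control $T$, which measures changes at the vertices.

**Lemma 3.4** *For any displacements $h=h_n\to0$, there are a subsequence and displacements $h'=h_n'\to0$ such that $T(h')=o(e_n(h))$.*

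**Proof** Put $e=e_n(h)$. Fix $v\in V$ and put $v_h=v+h_v$. Orient the edges at $v$ away from it, with tangents $\omega_i$ and normals $\nu_i$ at $v$. We pass to subsequences freely.

*Step 1: Blow-up.* The functions $u_0^h(v_h+eX)$ converge locally in $L^1$ to the tangent cone $U(X)$ of $u_0$ at $v$. By Proposition 2.1(iii), $(u-u_0^h)(v_h+eX)$ converges locally in $L^1$ to a bounded function $w$. Part (i) and $|h|^2\le e$ give

$$|f_i-\lambda_i|\lesssim\sqrt{e\operatorname{dist}(s,\partial I_i)}.\tag{3.8}$$

The functions $e^{-1}(f_i-\lambda_i)(s_i^-+es)$ converge locally in $L^1$ to functions $F_i$ with $|F_i(s)|\lesssim\sqrt s$. The rescaled measures $e^{-1}\epsilon_i(s_i^-+e\,\cdot)$ converge vaguely to finite measures. So part (i) also gives

$$|DF_i|((R-L,R+L))\to0\quad\text{as }R\to\infty,\text{ for each fixed }L.\tag{3.9}$$

By (2.4) and Fatou's lemma,

$$w=Z-\sum_ia_i^0\,1_{\{X\cdot\omega_i>0\}}\big(1_{\{X\cdot\nu_i>0\}}-1_{\{X\cdot\nu_i>F_i(X\cdot\omega_i)\}}\big),\qquad Z\in L^1(\mathbb R^2).\tag{3.10}$$

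*Step 2: The data in the limit.* We claim that, for all but countably many $\theta$,

$$\int w(X)G'(X\cdot\theta)\,dX=0\qquad\text{for all }G\in C_c^\infty(\mathbb R).\tag{3.11}$$

We may assume that $e^{-1}\epsilon_i$ converges weakly to a finite measure $\bar\epsilon_i$ for every edge of $\Gamma$. We may also assume that the image of $e^{-2}|z|\,dx$ under $x\mapsto(x-v_h)/|x-v_h|$ converges weakly to a finite measure $\bar\mu$ on the unit circle.

Let $\theta$ be regular and such that $\pm\theta^\perp$ are not atoms of $\bar\mu$. Require also that the line $\ell=v+\mathbb R\theta^\perp$ contain no point $\gamma_i(s)\ne v$ for which $s$ is an atom of $\bar\epsilon_i$. This excludes countably many directions. Choose $\theta_n\in\pm\Theta_n$ with $\theta_n\to\theta$, and put

$$t=(x-v_h)\cdot\theta_n,\qquad g=e^{-2}G'(t/e).$$

By (2.1), $\int g(u-u_0)=O(e^{1/2})$.

Next we show that $\int g(u_0^h-u_0)\to0$. The derivative of a view of $u_0$ or $u_0^h$ is the sum, over the edge crossings of the line, of $a_i^0(\nu\cdot\theta_n)/|\nu^\perp\cdot\theta_n|$, where $\nu$ is the normal at the crossing. For $|t|\lesssim e$, the two derivatives are therefore within $o(1)$ of step functions with the same two values. The steps are at the projections of $v$ and $v_h$. If $v$ is rigid, these points coincide. If $v$ is free, the two values coincide. So the difference of the derivatives is uniformly $o(1)$, and one integration by parts gives the assertion.

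Consequently $\int g(u-u_0^h)\to0$. To obtain (3.11), we show that the part of this integral outside $B(v_h,Re)$ vanishes as $n\to\infty$ and then $R\to\infty$. We treat the terms of (2.4) in turn.

- The difference $\bar u^h-u_0^h$ contributes $O(|\beta|/e)=O(e)$.
- Outside $B(v_h,Re)$, the support of $g$ lies within angle $O(1/R)$ of $\pm\theta_n^\perp$. So the contribution of $z$ vanishes by the condition on $\bar\mu$.
- By transversality and (3.8), for large $R$ the $S_i$ meet the support of $g$ outside $B(v_h,Re)$ only near the finitely many crossings $\gamma_i(s_0)\ne v$ of $\ell$ with $\Gamma$.

Near such a crossing, $|\partial_st|\gtrsim1$, and

$$\iint gS_iJ\,ds\,dy=-e^{-1}\int G(t/e)\,d\,\partial_s\Big(\frac{S_iJ}{\partial_st}\Big).$$

The term in which the derivative falls on $J/\partial_st$ is $O(\sqrt e)$. The measure $|\partial_sS_i|$ is bounded by two measures, carried by the completed graphs of $f_i$ and $\lambda_i$, whose projections are $|Df_i|$ and $|\lambda_i'|\,ds$.

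By Proposition 2.1(i), two points of one such graph in the strip $|t|\lesssim e$ satisfy $|s-s'|\lesssim e+\sqrt{e|s-s'|}$. So each graph meets the strip over an interval $I$ of length $O(e)$ that shrinks to $s_0$. The remaining term is thus bounded by a constant times

$$\sqrt{\epsilon_i(I)/e}+\epsilon_i(I)/e+|h|.$$

This tends to zero because $s_0$ is not an atom of $\bar\epsilon_i$. Claim (3.11) is proved.

*Step 3: Rigidity.* By (3.10), $\int|w|(1+|X\cdot\theta|)^{-2}\,dX$ is bounded on compact sets of directions with all $\theta\cdot\omega_i\ne0$. So (3.11) extends to Schwartz functions $G$.

Let $g$ have a smooth Fourier transform with compact support off the lines $\mathbb R\omega_i^\perp$. Fourier inversion in polar coordinates gives $g(X)=\int G_\theta'(X\cdot\theta)\,d\theta$ over such a compact set, with $G_\theta$ bounded in the Schwartz space. By Fubini's theorem, $\int wg=0$. Hence $\hat w$ is supported on those lines.

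Let $\xi_1,\dots,\xi_m$ be nonzero vectors, one on each distinct tangent line at $v$. Choose them so that no sum of two or more of them lies on a tangent line, which holds for a generic choice. Let $\mathsf T_j$ be translation by $R\xi_j$. Then

$$\prod_j(1-\mathsf T_j)\,w=0.\tag{3.12}$$

To see this, convolve $w$ with a Schwartz function of compact spectrum. A compactly supported distribution is annihilated by a power of any smooth function vanishing on its support (see [12, Theorem 2.3.3]). So a power of the operator in (3.12) annihilates the convolution. For bounded $g$, $(1-\mathsf T_j)^2g=0$ implies $(1-\mathsf T_j)g=0$, so all exponents can be reduced to one. Letting the Schwartz function approximate the identity gives (3.12).

Now let $R\to\infty$. By (3.10), the translates $w(\cdot+R\xi)$, $\xi\neq0$, tend to zero locally in $L^1$ unless $\xi$ is a positive multiple of some $\omega_i$. In that case, (3.9) shows that subsequences converge, and that every limit has the form

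$$-a_i^0\big(1_{\{X\cdot\nu_i>0\}}-1_{\{X\cdot\nu_i>\eta\}}\big),\qquad\eta\in[-\infty,\infty].\tag{3.13}$$

Expanding (3.12), we obtain $w=\sum_jw_j$, where $w_j$ is invariant along $\xi_j$ and is zero or of the form (3.13).

Each $\eta$ is finite. Otherwise $w$ would have different limits at infinity in two adjacent sectors, whereas both limits are zero. So each $w_j$ is supported in a strip, and $w(\cdot-R\xi_j)\to w_j$ as well. If $w_j\ne0$, comparison with (3.13) shows that both $\xi_j$ and $-\xi_j$ point along edges, and that these edges form a through pair.

If $v$ is rigid, it follows that $w=0$, and we put $d_v=0$. If $v$ is free, there are at most two tangent lines. Then there is $d_v$ in the span of their normals such that $U+w=U(\cdot-d_v)$.

*Step 4: Recentring.* Do this at every vertex, and put $h_v'=h_v+ed_v$. Then

$$(u-\bar u^{h'})(v+h_v'+eX)\to0\quad\text{locally in }L^1.$$

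Let $\rho'$ be the distance to the points $v+h_v'$. The weight in $T(h')$ is comparable to $1/\rho'$. By bounded convergence, the region $\{\rho'<Re\}$ contributes $o(e)$ for each fixed $R$.

Every point in the domain of integration of $T(h')$ has distance $\gtrsim\rho'$ from $\Phi_{h'}(\Gamma)$. Corresponding edges and half-lenses for $h$ and $h'$ are within $O(e)$ of each other. By (3.8), the supports of the $S_i$ associated with $h$ are within $O(e+\sqrt{e\rho'})$ of $\Phi_{h'}(\Gamma)$.

For large $R$, we therefore have $u-\bar u^{h'}=z$ on the part of the domain where $\rho'\ge Re$. That part contributes $O(e^2/(Re))=O(e/R)$. Hence $T(h')=o(e)$. ∎

**Proof of Theorem 3.1** Take the sequence (3.2). The infimum of $e_n$ over a fixed small ball of displacements is positive, because $u\ne u_0$. Choose $h_n$ with $e_n(h_n)\le2\inf e_n$. By Lemma 3.2, $|h_n|^2\le2e_n(0)\to0$.

Let $h_n'$ be given by Lemma 3.4, and apply Lemma 3.3 to $h_n'$. Along a subsequence,

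$$\tfrac12e_n(h_n)\le e_n(h_n')\lesssim T(h_n')=o(e_n(h_n)).$$

This is a contradiction. ∎

Theorem 3.1 remains true on any subset of $\Omega$ containing $u_0$, for instance under a nonnegativity constraint. It also covers the penalized form (1.1) of the model.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $\Theta$ be $\delta$-dense, and let the data satisfy $\sum_{\theta\in\Theta}\|R_\theta u_0-f_\theta\|_2^2\le\eta^2$ with $\eta>0$. Put*

$$F(u)=r(u)+\frac\alpha2\sum_{\theta\in\Theta}\|R_\theta u-f_\theta\|_2^2,\qquad\alpha=\eta^{-3/2}.$$

*Then every $u\in\Omega$ with $F(u)\le F(u_0)$ satisfies $\|u-u_0\|_1\le C\eta^{1/4}$, where $C$ is independent of $\eta$ and $\Theta$.*

**Proof** Let $\xi^2=\sum_\theta\|R_\theta u-f_\theta\|_2^2$. Then $r(u)-r(u_0)\le\frac\alpha2(\eta^2-\xi^2)$ and $\|u-u_0\|_\Theta\le\eta+\xi$. Since $C\xi^{1/2}-\frac\alpha2\xi^2\lesssim\alpha^{-1/3}=\eta^{1/2}$, the right side of (3.1) is $O(\eta^{1/2})$. ∎

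## 4 Counterexamples

In this section we show that (1.2) is necessary. We first show that a small smooth change in the data can be produced by a faint piecewise constant image with bounded edge length.

**Lemma 4.1** *Fix pairwise nonparallel directions $\theta_1,\dots,\theta_m$ and radii $0<R_1<R_2$. There are $C$ and $k$ with the following property. If $w\in L^1$ is supported in $B(0,R_1)$ and its views $q_j=R_{\theta_j}w$ are smooth, then there is a finite-valued $\tilde w\in BV$, supported in $B(0,R_2)$, such that*

$$R_{\theta_j}\tilde w=q_j\ \text{ for all }j,\qquad\|\tilde w\|_\infty\le C\max_j\|q_j\|_{C^k},\qquad\mathcal H^1(J_{\tilde w})\le C.$$

**Proof** Let $E$ be the region between a line, transversal to every $\theta_j^\perp$, and the graph over it of a nonnegative smooth bump with small support and small slope. All views $R_{\theta_j}1_E$ are smooth.

A polynomial whose integral over all nearby translates of $E$ vanishes is zero, as one sees from its leading part. So finitely many fixed translates of $E$ in $B(0,R_1)$ have moment vectors that span all moments of degree at most $m-2$. By Remark 2.1, these moments of $w$ are $O(\max_j\|q_j\|_\infty)$. After subtracting a combination of the translates, we may assume that they vanish. Then each $q_j$ is the $(m-1)$-th derivative of a smooth function supported in $[-R_1,R_1]$.

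Fix a small $b>0$, and write $b'=\sqrt2b$ and $\Delta_bg=g(\cdot+b)-g$. We claim that every smooth $g$ supported in $[-R,R]$ satisfies

$$g'=\Delta_bg_1+\Delta_{b'}g_2,\tag{4.1}$$

where $g_1,g_2$ are smooth, are supported within $O(b)$ of $[-R,R]$, and depend linearly and continuously on $g$.

Let $\Pi$ denote periodization with period $b$. The function $\Pi g'$ has mean zero, and $|e^{2\pi\mathrm i l\sqrt2}-1|\ge c/|l|$ for nonzero integers $l$. So Fourier series give a smooth $b$-periodic solution of $\Delta_{b'}\tilde g=\Pi g'$. Put $g_2=\chi\tilde g$, where $\chi\in C_c^\infty(-b,b)$ and $\Pi\chi=1$. Then $g'-\Delta_{b'}g_2$ has zero periodization. Hence

$$g_1=-\sum_{l\ge0}(g'-\Delta_{b'}g_2)(\cdot+lb)$$

has the stated support and satisfies (4.1).

Iterating (4.1), we write $q_j$ as a sum of $2^{m-1}$ terms $\prod_{l\ne j}\Delta_{b_l}g$. Here $b_l\in\{b,b'\}$ and $\|g\|_{C^1}\le b\lambda$, where $\lambda=C\max_j\|q_j\|_{C^k}$ for suitable $C$ and $k$. We may assume that $\lambda>0$.

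In the coordinates $t=x\cdot\theta_j$ and $y=x\cdot\theta_j^\perp$, the image

$$\lambda\big(1_{\{y<g(t)/\lambda\}}-1_{\{y<0\}}\big)$$

has $j$-th view $g$ and bounded edge length. For each $l\ne j$, apply to it the difference operator with step $\xi_l\perp\theta_l$, where $\xi_l\cdot\theta_j=b_l$. This makes the $l$-th view zero and applies $\Delta_{b_l}$ to the $j$-th view. The sum over all terms and all $j$ is the required image. Its support lies in $B(0,R_2)$ if $b$ is small. ∎

**Theorem 4.1** *Let $\varphi$ satisfy Assumption 2.1 but not (1.2).*

1. *There is a phantom that is not an $L^1$-local minimizer of $(\mathcal P_\Theta)$ for $\Theta=\Theta_m^{\rm eq}$, for any $m\ge1$.*

2. *Let $u_0$ be a phantom with $l_1<u_0<l_2$ whose edges include a noncircular ellipse with constant jump. For every $\delta>0$, there is a finite $\delta$-dense $\Theta$ for which $u_0$ is not an $L^1$-local minimizer of $(\mathcal P_\Theta)$.*

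**Proof** Consider any phantom with $l_1<u_0<l_2$ whose edges include an ellipse $x_0+M\mathbf e(\tau)$, where $\mathbf e(\tau)=(\cos\tau,\sin\tau)$ and $\det M>0$. Let $a(\tau)$ be the inner value of $u_0$ minus the outer value. Let $\kappa(\tau)>0$ be the curvature, and put $K=\kappa\varphi(|a|)/a$. Suppose that

$$\int_0^{2\pi}K(\tau)\sin m\tau\,d\tau\ne0.\tag{4.2}$$

We show that $u_0$ is not a local minimizer for the views parallel to $M^{-T}\mathbf e(j\pi/m)$, $0\le j<m$.

Cutting off $\pm\sin m\tau$ gives a smooth, odd, $(2\pi/m)$-periodic function $f$ with $\int Kf<0$ that vanishes near $(\pi/m)\mathbb Z$ and near the parameters of the vertices. Let $u_\varepsilon$ be obtained from $u_0$ by moving the ellipse to $x_0+(1+\varepsilon f/a)M\mathbf e$. The first variation of length gives

$$r(u_\varepsilon)=r(u_0)+\varepsilon\det M\int Kf+O(\varepsilon^2).$$

To compute the views, make an affine change of variables so that $x_0=0$ and $M$ is the identity. With $\varrho=1+s\varepsilon f/a$, we have, for every test function $G$,

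$$\int G\big(x\cdot\mathbf e(\tfrac{j\pi}m)\big)(u_\varepsilon-u_0)\,dx=\varepsilon\int_0^1\!\!\int_0^{2\pi}f\,\varrho\,G\big(\varrho\cos(\tau-\tfrac{j\pi}m)\big)\,d\tau\,ds.$$

For small $\varepsilon$, the argument of $G$ has nonzero $\tau$-derivative on the support of $f$. So the views of $u_\varepsilon-u_0$ are jointly smooth in $t$ and $\varepsilon$. Their $\varepsilon$-derivatives vanish at $\varepsilon=0$, because $f$ is odd about $j\pi/m$. Hence the views are $O(\varepsilon^2)$ in every $C^k$ norm.

Lemma 4.1 gives $\tilde w_\varepsilon$ with the same views as $u_\varepsilon-u_0$, with amplitude $O(\varepsilon^2)$ and bounded edge length. In the original variables, it is supported in a slightly enlarged ellipse inside $\mathcal D$. Since the box is inactive, $u_\varepsilon-\tilde w_\varepsilon$ is feasible for $(\mathcal P_\Theta)$, and it tends to $u_0$ in $L^1$. By subadditivity of $\varphi$,

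$$r(u_\varepsilon-\tilde w_\varepsilon)\le r(u_0)-c\varepsilon+C\varepsilon^2+C\varphi(\varepsilon^2).$$

As (1.2) fails, $\varphi(\varepsilon^2)=o(\varepsilon)$ along a sequence $\varepsilon\downarrow0$. So $u_0$ is not a local minimizer.

For Part 1, take a closed disc in $\mathcal D$ and a number $0<a_*<\min\{-l_1,l_2\}$. Let $u_0$ equal $a_*$ on the sector $0<\tau<1$ of the disc, $-a_*$ on the rest of the disc, and 0 elsewhere. This is a phantom with three rigid vertices. The integral in (4.2) is a nonzero multiple of $1-\cos m$, which does not vanish for any integer $m\ge1$.

For Part 2, $K$ is a nonzero multiple of $|M\mathbf e'|^{-3}$. It is not a trigonometric polynomial, since $K^2|M\mathbf e'|^6$ is constant while $|M\mathbf e'|^2$ is a nonconstant trigonometric polynomial. So $K$ has nonzero Fourier coefficients of arbitrarily large order $m$. For each such $m$, composing $M$ with a rotation gives (4.2). The corresponding directions are $O(1/m)$-dense. ∎

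We can now state the characterization.

**Theorem 4.2** *For a potential satisfying Assumption 2.1, the following are equivalent.*

1. *Condition (1.2) holds.*

2. *For every phantom $u_0$ there is $\delta>0$ such that $u_0$ is the unique global minimizer of $(\mathcal P_\Theta)$ for every finite $\delta$-dense $\Theta$.*

3. *Every phantom is an $L^1$-local minimizer of $(\mathcal P_\Theta)$ with $\Theta=\Theta_m^{\rm eq}$ for at least one $m$.*

**Proof** Theorem 3.1 shows that 1 implies 2. Since $\Theta_m^{\rm eq}$ is $(\pi/m)$-dense, 2 implies 3. Part 1 of Theorem 4.1 shows that 3 implies 1. ∎

## 5 Conclusion

We have shown that the continuum regularization model recovers every phantom from sufficiently many equally spaced views exactly when the potential is bounded below by a multiple of $\sqrt t$ near zero. In that case any sufficiently dense set of views works, and the reconstruction is stable. The three potentials used in the experiments of [7] all fail this condition. This does not conflict with their good numerical performance, because Theorem 4.1 excludes exactness without asserting a large error.

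The proof gives no explicit number of views, and it uses the algebraic edges in an essential way. Effective bounds, general smooth edges and the corresponding statement on a fixed pixel grid are not settled here.
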